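\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Unsynchronized Clocks Parallelize Adversarial Online Learning:\\ Minimax Regret on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Keywords}: online learning, asynchrony, weighted majority, mirror descent, minimax regret
\end{center}

\begin{abstract}
Each of $N$ agents on a graph reads its own sequence of $T$ adversarially chosen examples, and messages cross one edge per unit of time. If the agents work in lockstep, cooperation is useless in the worst case, and their total regret is of order $N\sqrt T$. We show that this barrier disappears when the agents run on independent clocks. First, for every full-information online learning problem with a polynomial regret rate, every connected network matches the expected regret bound of a single learner that reads all $NT$ examples, up to a factor $1+o(1)$. Arbitrarily small clock jitter suffices. Second, for Poisson clocks we determine the minimax regret of high-dimensional online convex optimization, up to universal constants, for every graph and every horizon. An agent at its $t$-th example effectively pools its data with the agents within distance about $\sqrt t$. In particular, a three-dimensional torus is as good as the complete graph at all horizons, and a two-dimensional torus is not.
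\end{abstract}

\section{Introduction}
Large collections of data are usually read by many machines at once, each working through its own part. Ouyang and Gray \cite{og11} asked how much online learning can gain from this arrangement. Can an agent in a network predict as well as a learner that has seen many more examples? Equivalently, can $N$ agents finish $N$ times sooner than one, with the same total regret?

For independent and identically distributed data there are strong positive answers \cite{dekel12,ad11}. For arbitrary data the accepted answer is negative \cite{lsz09,hsu11}. An adversary can hand the same example to all agents in every round, so that no message tells anyone anything new. The total regret is then $N\sqrt T$, against $\sqrt{NT}$ for a single learner. This factor $\sqrt N$ also appears in the mirror descent bound of \cite{og11}, which assumes a complete graph and synchronous rounds. That paper closes by asking what happens when both assumptions are dropped.

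We answer this question. Dropping synchrony turns out to remove the barrier. Independent clocks drift apart by about $\sqrt t$ after $t$ examples. Once the drift exceeds the latency between two agents, the delayed data of a fast agent has nearly the distribution of the current data of a typical one. A change of measure turns this observation into an exact identity. We obtain two main results.
\begin{itemize}
\item \emph{Any online learner can be distributed} (Section~\ref{sec:wm}). On every connected graph, a serial regret bound $V(n)=cn^a$ becomes a total expected regret of at most $(1+o(1))V(NT)$. No convexity is needed. For weighted majority with $P$ experts, the term $N\log P$ in the total mistake bound of \cite{og11} becomes $\log P$ plus a term that does not depend on $P$ or $T$.
\item \emph{The minimax regret of every network} (Sections~\ref{sec:omd} and~\ref{sec:lower}). We define a geometric quantity $\Psi(G,T)$. With Poisson clocks, the minimax regret $R^*$ for $1$-Lipschitz convex losses on a high-dimensional unit ball satisfies
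\[
\Psi(G,T)/120\ \le\ R^*(G,T)\ \le\ 17\,\Psi(G,T)\qquad\text{for all $G$ and $T$.}
\]
\end{itemize}
The agents never reorder or postpone an example, and all latencies are deterministic. The data are arbitrary, but are fixed before the clocks start. The lower bounds allow unlimited messages and computation, and the general algorithms use this freedom. For weighted majority we also give an implementation with little communication.

\subsection{Related Work}
A feedback delay $\tau$ multiplies the adversarial regret by $\sqrt\tau$ \cite{wo02,lsz09}. Variable delays were treated in \cite{jgs13,qk15}, and asynchronous multi-agent systems in \cite{hsieh22}. The worst-case bounds in these works grow with the square root of the total amount of missing feedback. In our setting a typical prediction misses on the order of $N$ examples or more, so they give nothing below $N\sqrt T$. In \cite{ccm20}, agents are activated at random and the regret depends on the independence number of the graph. There the agents active in a round share one loss, which reaches their neighbors before the next round.

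The closest work is that of Shamir and Szlak \cite{ss17}, who showed that random order can offset delay. Their learner may permute a single stream of $n$ losses within a window $M\ge\tau$, and has regret $O(\sqrt{n(1+\tau^2/M)})$. With $\tau\approx N$, this reaches the serial rate when about $N^2$ examples can be buffered and shuffled. Uniformly random order was studied in \cite{bernasconi25}. We know of no earlier bound of order $o(N\sqrt T)$ for agents that read arbitrary streams in the given order.

Several of our tools are borrowed. Hiding a shift inside a random perturbation is the idea behind the analysis of the perturbed leader \cite{kv05}. We also use importance weighting, Mineka's coupling \cite{mineka73}, a weighted form of Mirsky's longest-chain argument \cite{mirsky71}, and Gaussian sign rounding \cite{gw95}.

\section{Setup and Meta-Algorithm}\label{sec:setup}
Agents $\A_1,\dots,\A_N$ are the vertices of a graph $G$ with distance $d(i,j)$ and diameter $\Delta$. An adversary fixes bounded losses $f_i^t:\W\to\mathbb R$ for $i\le N$ and $t\le T$. Then the clocks start. The clock of $\A_i$ ticks at times $0<\tau_i^1<\tau_i^2<\cdots$, and different clocks are independent. At time $\tau_i^t$ the agent predicts $\w_i^t\in\W$ and then sees $f_i^t$. Problems in which an instance is shown before the prediction are included by letting $\W$ consist of prediction rules.

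At time $z$, agent $\A_i$ may use everything that $\A_j$ has seen or drawn up to time $z-d(i,j)$. Thus an example $(j,s)\ne(i,t)$ is \emph{visible} to $(i,t)$ if $\tau_j^s+d(i,j)\le\tau_i^t$. The agents know $G$, $T$ and the laws of the clocks.

\begin{definition}
The social regret is $\Reg=\sum_{i,t}f_i^t(\w_i^t)-\inf_{\bu\in\W}\sum_{i,t}f_i^t(\bu)$. We write $R(T)=\E\,\Reg$, where the expectation is over the clocks and the agents' coins.
\end{definition}

Suppose the clocks are in lockstep, $\tau_i^t=t$, and all agents receive the same stream. Then each agent knows only the first $t-1$ losses at its $t$-th prediction. The minimax social regret is therefore $N$ times that of one agent, on every graph.

A \emph{Poisson clock} has independent exponential gaps of mean one. For such a clock $\Pr(\tau^s\le s)\ge1/2$ \cite{cr86}, and Chernoff's bound gives, for $0\le z\le s$,
\begin{equation}\label{eq:gamma}
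\Pr(\tau^s\le s-z)\le e^{-z^2/(2s)},\qquad \Pr(\tau^s\ge s+z)\le e^{-z^2/(4s)}.
\end{equation}

All our algorithms follow Alg.~\ref{alg:meta}. A \emph{trace} is a time-stamped list of examples of one agent, possibly with some side data. An agent that does not take part has the null trace $\varnothing$. We fix offsets $r_i\ge0$ with $d(i,j)\le r_i+r_j$ for all agents that take part.

\begin{algorithm}[ht]
\caption{\textsf{Teacher--Student Meta-Algorithm}: agent $\A_i$}\label{alg:meta}
\begin{algorithmic}[1]
\STATE \textsf{Teach}: form a trace $Z_i$ from own examples, stamped with their tick times \emph{plus} $r_i$. Broadcast each item as it appears.
\STATE \textsf{Study}: form a trace $Y_i$ from own examples, stamped with their tick times \emph{minus} $r_i$.
\STATE \textsf{Predict}: merge $Y_i$ with the traces $Z_j$, $j\ne i$, in order of stamps. Run a serial learner on this sequence and use its predictions on the items of $Y_i$.
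\end{algorithmic}
\end{algorithm}

Step 3 can be carried out in time. An item of $Z_j$ that precedes the example $(i,t)$ was seen by $\A_j$ before time $\tau_i^t-r_i-r_j\le\tau_i^t-d(i,j)$.

Each agent runs the serial learner on a different sequence. The next lemma replaces these $N$ runs by the single run on $Z=(Z_1,\dots,Z_N)$. We write $(Y_i,Z_{-i})$ for $Z$ with its $i$-th entry replaced by $Y_i$.

\begin{lemma}\label{lem:swap}
Let the pairs $(Y_i,Z_i)$ be independent. Suppose that, on non-null traces, the law of $Y_i$ has density $L_i$ with respect to the law of $Z_i$. Let $H_i$ be a bounded function of $N$ traces that vanishes when the $i$-th trace is null. Then
\[
\sum_i\E\,H_i(Y_i,Z_{-i})=\E\sum_iL_i(Z_i)H_i(Z).
\]
\end{lemma}
\begin{proof}
Condition on $Z_{-i}$, which is independent of $(Y_i,Z_i)$. The definition of $L_i$ gives $\E H_i(Y_i,Z_{-i})=\E[L_i(Z_i)H_i(Z)]$. Sum over $i$.
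\end{proof}

\section{Asynchronous Weighted Majority}\label{sec:wm}
We treat the serial learner as a black box, with weighted majority as the main example. Assume that for each $n$ there is a possibly randomized learner $\mathcal S_n$ such that, on every fixed sequence of at most $n$ losses and for every comparator $\bu$,
\begin{equation}\label{eq:serial}
\E\sum_sf_s(\w_s)\le\lambda\sum_sf_s(\bu)+V(n),\qquad V(n)\ge0 .
\end{equation}
Regret bounds have $\lambda=1$, and mistake bounds may have $\lambda>1$.

In this section $G$ is connected, $N\ge2$, and each clock has independent gaps with a density. Fix a warm-up length $B$ and $\varepsilon\ge0$. Let $p_i$ be the density of $\tau_i^{B+1}$, and put
\[
m_i(z)=\min\{p_i(z),\,e^{\varepsilon}p_i(z-\Delta)\},\qquad \delta_i=1-\int m_i .
\]

\begin{algorithm}[ht]
\caption{\textsf{Asynchronous Reduction}: agent $\A_i$}\label{alg:wm}
\begin{algorithmic}[1]
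\STATE Handle the first $B$ examples alone with $\mathcal S_B$.
\STATE At time $\tau=\tau_i^{B+1}$, become a student with probability $m_i(\tau)/p_i(\tau)$. With a separate coin, become a teacher with probability $e^{-\varepsilon}m_i(\tau+\Delta)/p_i(\tau)$.
\STATE Follow Alg.~\ref{alg:meta} with $r_i=\Delta/2$ and the learner $\mathcal S_{NT}$. A teacher puts all remaining examples in $Z_i$, and a student puts them in $Y_i$. The other traces are null.
\STATE If not a student, handle the remaining examples alone with $\mathcal S_T$.
\end{algorithmic}
\end{algorithm}

Both probabilities in step 2 are at most one. Roughly, the slowest agents do not teach and the fastest agents do not study.

\begin{theorem}\label{thm:bb}
For every comparator $\bu$, Algorithm~\ref{alg:wm} satisfies
\[
\E\sum_{i,t}f_i^t(\w_i^t)\le\lambda\sum_{i,t}f_i^t(\bu)+e^{\varepsilon}V(NT)+NV(B)+V(T)\sum_i\delta_i .
\]
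\end{theorem}
\begin{proof}
Call $f_i^t(\w_i^t)-\lambda f_i^t(\bu)$ the excess of an example. By \eqref{eq:serial}, the warm-up has expected excess at most $NV(B)$. Agent $\A_i$ is not a student with probability $\delta_i$, so step 4 contributes at most $\delta_iV(T)$.

On non-null traces, the first stamp of $Y_i$ has density $m_i(z+\Delta/2)$, and the first stamp of $Z_i$ has density $e^{-\varepsilon}m_i(z+\Delta/2)$. In both traces the later gaps are independent of the first stamp and have the same law, and the examples are the same. So Lemma~\ref{lem:swap} applies with $L_i=e^\varepsilon$.

For a fixed tuple of traces, let $H_i$ be the total excess on the items of the $i$-th trace when $\mathcal S_{NT}$ is run on the merged sequence, averaged over the coins of $\mathcal S_{NT}$. By \eqref{eq:serial}, $\sum_iH_i\le V(NT)$ for every tuple. Hence the expected excess of the students is
\[
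\sum_i\E H_i(Y_i,Z_{-i})=e^\varepsilon\,\E\sum_iH_i(Z)\le e^\varepsilon V(NT).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:jitter}
Fix $G$. Let each clock have i.i.d.\ gaps with a density, which may depend on the agent. If \eqref{eq:serial} holds with $\lambda=1$ and $V(n)=cn^a$, $a>0$, then $R(T)\le(1+o(1))V(NT)$ as $T\to\infty$, uniformly over the losses.
\end{corollary}
\begin{proof}
Take $\varepsilon=0$ and $B=\lceil\sqrt T\rceil$, so that $NV(B)=o(V(NT))$. Now $\delta_i$ is the total variation distance between $\tau_i^{B+1}$ and $\tau_i^{B+1}+\Delta$. It suffices to show that it tends to zero.

Let $g$ be the density of a gap. Translation is continuous in $L^1$, so there is an integer $q$ such that, for $h=\Delta/q$, the function $\phi(z)=\min\{g(z),g(z+h)\}$ has positive integral. Draw a pair of gaps equal to $(z,z+h)$ or $(z+h,z)$ with density $\phi(z)/2$ each, and equal to $(z,z)$ with density $g(z)-\phi(z)/2-\phi(z-h)/2\ge0$. Both marginals are $g$. The difference of two clocks coupled in this way is a lazy simple random walk on $h\mathbb Z$. Started at $\Delta$, it hits zero almost surely. After that we use equal gaps. Hence $\delta_i\to0$.
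\end{proof}

The constant cannot be improved in general. For $1$-Lipschitz convex losses on the Euclidean unit ball, online gradient descent \cite{zinkevich03} started at the origin with step $1/\sqrt n$ has $V(n)=\sqrt n$. In dimension $NT$, linear losses with orthonormal gradients and independent random signs force $R(T)=\sqrt{NT}$ under any clocks.

We now specialize to $P$ experts. Let $M_i$ be the number of mistakes of $\A_i$, and let $m_*$ be the number of mistakes of the best expert on all $NT$ examples.

\begin{corollary}\label{cor:wm}
With Poisson clocks, for every penalty factor $\alpha\in(0,1)$ the agents can guarantee
\[
\E\sum_iM_i\le\frac{m_*\ln(1/\alpha)+4\ln P}{1-\alpha}+N\big\lceil16(\Delta+1)^2\ln N\big\rceil .
\]
\end{corollary}
\begin{proof}
Randomized weighted majority \cite{lw94} satisfies \eqref{eq:serial}, with the experts as comparators, for $\lambda=\ln(1/\alpha)/(1-\alpha)$ and $V(n)=\min\{n,\ln P/(1-\alpha)\}$. Take $\varepsilon=1$ and $B=\lceil16(\Delta+1)^2\ln N\rceil$. Since $p_i(z)\propto z^Be^{-z}$, for $z>\Delta$ we have
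\[
p_i(z)/p_i(z-\Delta)\le\exp\big(-\Delta+\Delta B/(z-\Delta)\big).
\]
This is at most $e$ when $z\ge\Delta+B-B/(\Delta+1)$. Using $B\ge2\Delta(\Delta+1)$ and \eqref{eq:gamma},
\[
\delta_i\le\Pr\Big(\tau_i^{B+1}\le B-\frac{B}{2(\Delta+1)}\Big)\le\exp\Big(-\frac{B}{16(\Delta+1)^2}\Big)\le\frac1N .
\]
Apply Theorem~\ref{thm:bb} and $e+1<4$.
\end{proof}

In lockstep, $\frac N2\lfloor\log_2P\rfloor$ expected mistakes are unavoidable even when $m_*=0$, provided $T\ge\log_2P$. With independent clocks, the cost of finding the best expert is shared among the agents.

Weighted majority needs little communication. The proof of Theorem~\ref{thm:bb} works for any common merging rule under which items arrive in time. Replace $\Delta$ by $2\Delta+2$, and sort the items by the integer part of the stamp, then by agent, then by $t$. Number the agents in depth-first order along a shortest-path tree. The weights depend only on mistake counts, so each agent needs only a prefix sum and a total for each unit of time. One pass up and down the tree delivers these within time $2\Delta$. Each tree edge then carries $O(1)$ vectors of length $P$ per unit of time.

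\section{Asynchronous Online Mirror Descent}\label{sec:omd}
Algorithm~\ref{alg:wm} waits until the drift exceeds the diameter. To be optimal at every horizon, agents must first cooperate locally and then over growing distances. From now on the clocks are Poisson and $G$ is arbitrary, possibly disconnected.

\begin{definition}\label{def:psi}
Let $K=\lfloor\log_2T\rfloor$. For $0\le k\le K$ put
\[
\kappa_k(i,j)=\begin{cases}\exp(-d(i,j)^2/2^k),&d(i,j)<2^k,\\0,&\text{otherwise.}\end{cases}
\]
A \emph{route} is a sequence of vertices $\gamma=(\gamma_0,\dots,\gamma_K)$ with $d(\gamma_k,\gamma_{k+1})\le2^k$. For a distribution $\nu$ on routes let $y_k(i)=\sum_\gamma\nu(\gamma)\kappa_k(i,\gamma_k)$. Define
\begin{equation}\label{eq:psi}
\Psi(G,T)^2=\min_\nu\ \sum_{k=0}^K\sum_{i=1}^N\frac{2^k}{y_k(i)} .
\end{equation}
\end{definition}

One can picture a random traveler who moves at unit speed and at time $t$ covers a Gaussian neighborhood of width $\sqrt t$. Then $\Psi$ measures how well such a traveler can cover all agents at all times. The minimum is attained by lower semicontinuity, and it is finite because $\nu$ may be uniform on the constant routes. We fix a minimizer $\nu$. Since $\sum_iy_0(i)=1$, the term $k=0$ gives $\Psi\ge N$.

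Let $\W$ be compact and convex. Let the losses be convex, with subgradients of dual norm $\|\cdot\|_*$ at most one, selected by a fixed rule. Let $\omega$ be $1$-strongly convex on $\W$ with respect to $\|\cdot\|$, with $\max\omega-\min\omega\le D$. We use the lazy form of mirror descent. In state $\theta$ it predicts
\[
\w(\theta)=\arg\min_{\w\in\W}\ \eta\langle\theta,\w\rangle+\omega(\w),
\]
and a loss $f$ with weight $q\ge0$ adds $q\nabla f(\w(\theta))$ to $\theta$.

\begin{lemma}[\cite{nesterov09,ss12}]\label{lem:omd}
We have $\|\w(\theta)-\w(\theta')\|\le\eta\|\theta-\theta'\|_*$. Starting from $\theta=0$, for every sequence of losses and weights and every $\bu\in\W$,
\[
\sum_sq_s\big(f_s(\w_s)-f_s(\bu)\big)\le\frac D\eta+\frac\eta2\sum_sq_s^2 .
\]
\end{lemma}

\subsection*{The Algorithm}
Put $T_k=12\cdot2^k$ for $k\ge-1$. Epoch $k$ is the time interval $I_k=[T_k,T_{k+1})$ for $0\le k<K$, and $I_K=[T_K,\infty)$. For each route $\gamma$ and each epoch $k$ we run one instance of Alg.~\ref{alg:meta}. Its members are the agents with $d(i,\gamma_k)<2^k$. For a member put
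\[
r_i=d(i,\gamma_k),\qquad \mu_i=T_k-T_{k-1}-2r_i\ge4\cdot2^k,\qquad \beta_i=\frac{\kappa_k(i,\gamma_k)}{y_k(i)},\qquad L_i(n)=e^{-2r_i}\Big(1+\frac{2r_i}{\mu_i}\Big)^n .
\]
The dependence on $\gamma$ and $k$ is suppressed.

The student trace uses the ticks in the window $I_k$. The teacher trace uses the ticks in the earlier window $I_k-2r_i$. Both sets of stamps then lie in $I_k-r_i$. Formally a trace is a pair $(n,\Pi)$, where $\Pi$ is the set of stamps and $n$ counts the ticks from time $T_{k-1}$ to the start of the window. Given the history up to $T_{k-1}$, this pair determines which example belongs to each stamp. Ticks after the $T$-th carry no example.

The serial learner is mirror descent, and it gives weight $\beta_iL_i(n)$ to each example in a trace $(n,\Pi)$ of $\A_i$. Its run on the teacher traces alone is the \emph{reference run} of $(\gamma,k)$. All runs of $(\gamma,k)$ start from the final state of the reference run of $(\gamma,k-2)$, or from $0$ if $k\le1$.

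\begin{algorithm}[ht]
\caption{\textsf{Asynchronous Mirror Descent}: agent $\A_i$}\label{alg:omd}
\begin{algorithmic}[1]
\STATE Broadcast all tick times and losses. Before time $T_0$, predict $\w(0)$.
\FOR{each example $t$ with $\tau_i^t\in I_k$}
\STATE For each route $\gamma$ with $d(i,\gamma_k)<2^k$, obtain a prediction $\w^\gamma$ from the instance $(\gamma,k)$.
\STATE Predict $\w_i^t=\sum_\gamma\nu(\gamma)\dfrac{\kappa_k(i,\gamma_k)}{y_k(i)}\,\w^\gamma$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
With $\eta=\sqrt{D/3}/\Psi$, Algorithm~\ref{alg:omd} has $R(T)\le24\sqrt D\,\Psi(G,T)$.
\end{theorem}
\begin{proof}
\emph{The starting states arrive in time.} The starting state of $(\gamma,k)$ depends only on the histories up to time $T_{k-1}$ of agents $j$ with $d(j,\gamma_l)<2^l$ for some $l\le k-2$. For a member $i$ of $(\gamma,k)$,
\[
d(i,j)<2^k+(2^k-2^l)+2^l<T_k-T_{k-1}.
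\]
So $\A_i$ can compute this state by time $T_k$. Within the epoch, the offsets satisfy $d(i,j)\le r_i+r_j$ by the triangle inequality.

\emph{Change of measure.} Fix $\bu$, $\gamma$ and $k$, and condition on all clocks up to time $T_{k-1}$. This fixes the starting state and leaves the pairs $(Y_i,Z_i)$ independent. In both traces of $\A_i$, the set $\Pi$ is a unit-rate Poisson process on $I_k-r_i$, independent of $n$. The count $n$ is Poisson, with mean $\mu_i+2r_i$ in $Y_i$ and mean $\mu_i$ in $Z_i$. Hence $L_i(n)$ is the density of $Y_i$ with respect to $Z_i$. Under the law of $Z_i$,
\begin{equation}\label{eq:chi}
\E L_i^2=\exp(4r_i^2/\mu_i)\le\exp(r_i^2/2^k)=1/\kappa_k(i,\gamma_k).
\end{equation}
For a tuple of traces, let $H_i$ be the unweighted sum of $f(\w)-f(\bu)$ over the examples of the $i$-th trace, where $\w$ is the prediction of the run on that tuple. The coefficients in step 4 sum to one. By convexity and Lemma~\ref{lem:swap}, the expected regret against $\bu$ from time $T_0$ on is at most
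\[
\sum_\gamma\nu(\gamma)\sum_k\sum_i\beta_i\,\E H_i(Y_i,Z_{-i})=\sum_\gamma\nu(\gamma)\,\E\sum_k\sum_i\beta_iL_iH_i(Z),
\]
where $i$ ranges over the members of $(\gamma,k)$.

\emph{The reference runs.} For fixed $\gamma$, the reference runs with even $k$ form one run of mirror descent, and so do those with odd $k$. The sum $\sum_{k,i}\beta_iL_iH_i(Z)$ is their total weighted regret. Let $c_i$ be the number of examples in $Z_i$. For $k<K$ we have $c_i\le|\Pi|$, which has mean $12\cdot2^k$ and is independent of $L_i$. For $k=K$ we have $c_i\le T<2^{K+1}$. In both cases \eqref{eq:chi} gives $\E[L_i^2c_i]\le12\cdot2^k/\kappa_k(i,\gamma_k)$. By Lemma~\ref{lem:omd}, the last display is at most
\[
\frac{2D}\eta+6\eta\sum_{k,i}2^k\sum_\gamma\nu(\gamma)\frac{\kappa_k(i,\gamma_k)}{y_k(i)^2}=\frac{2D}\eta+6\eta\Psi^2=4\sqrt{3D}\,\Psi .
\]
Before $T_0$ there are at most $12N\le12\Psi$ examples in expectation. Each costs at most $\|\w(0)-\bu\|\le\sqrt{2D}$. Finally $4\sqrt3+12\sqrt2<24$, and the best comparator does not depend on the clocks.
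\end{proof}

On the Euclidean unit ball $D=1/2$, which gives $R(T)\le17\Psi$. The entropy on the simplex gives $R(T)\le24\Psi\sqrt{\ln P}$ for $P$ experts.

\subsection*{Typical Behavior}
Regret can be negative, so a bound on its expectation might rest on rare large gains. The next result shows that a speedup also occurs in typical runs. On the complete graph it is the full speedup for large $T$.

\begin{proposition}\label{prop:typical}
If $G$ is connected and $N\ge2$, the agents can guarantee
\[
\E\max\{\Reg,0\}=O\Big(\sqrt D\,\big(\Delta\sqrt{NT}+N^{3/2}\Delta^3\big)\Big).
\]
\end{proposition}
\begin{proof}
Let $B=6\Delta^2$. Each example costs at most $2\sqrt{2D}$, so we may assume $T\ge B$. Use the construction above with one instance per epoch and all agents as members. Take $r_i=\Delta$, $\beta_i=1$, $\eta=\sqrt{D/(NT)}$, $T_k=(k+1)B$, and epochs $[T_k,T_{k+1})$ for $0\le k<\lceil2T/B\rceil$. Starting states arrive in time because $B\ge\Delta$. Outside these epochs predict $\w(0)$. By Chernoff's bound this affects $O(NB)$ examples in expectation.

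Now $\mu_i\ge4\Delta^2$. With $z=2\Delta/\mu_i\le1$, the teacher law gives
\[
\E L_i^4=\exp\big(\mu_i((1+z)^4-1-4z)\big)\le\exp(11\mu_iz^2)\le e^{11}.
\]
Also $\E|\Pi|^4=O(B^4)$, and $\Pi$ is independent of $L_i$.

Let $\bu$ be the best comparator. The regret inside the epochs is the weighted regret of the two reference runs plus $\sum_kX_k$, where
\[
X_k=\sum_i\big[H_i(Y_i,Z_{-i})-L_iH_i(Z)\big].
\]
By Lemma~\ref{lem:omd}, the first part is bounded by a nonnegative variable of mean $O(\sqrt{DNT})$.

Define $X_k^0$ like $X_k$, with every prediction replaced by the prediction of the starting state. Given the history up to $T_{k-1}$, both have mean zero by Lemma~\ref{lem:swap}. Moreover $X_k^0$ is then a sum of $N$ independent centered terms, so $\E(X_k^0)^2=O(DNB^2)$. In any run, each prediction is within $\eta\sum_jL_j|\Pi_j|$ of the starting one. The moment bounds, with the inequalities of Minkowski and H\"older, give $\E(X_k-X_k^0)^2=O(\eta^2N^4B^4)$.

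The variable $X_k$ is determined by time $T_{k+1}$, so the $X_k$ of each parity are orthogonal. There are $O(T/B)$ of them. Hence $\E|\sum_kX_k|=O(\sqrt{DNBT}+\sqrt D\,N^{3/2}B^{3/2})$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Let $R^*(G,T)$ be the smallest worst-case value of $R(T)$ over all randomized protocols, with Poisson clocks.

\begin{theorem}\label{thm:lower}
For every $G$ and $T$ the following hold.
\begin{enumerate}
\item[(a)] For $1$-Lipschitz convex losses on the Euclidean unit ball of dimension $M\ge T^2$, we have $R^*\ge\Psi/120$.
\item[(b)] For $1$-Lipschitz linear losses on $[-1,1]$, and hence for two experts, we have $R^*\ge c\,\Psi/\ln(2NT)$ for a universal constant $c>0$.
\end{enumerate}
\end{theorem}

The adversary will plant each piece of information in a random set of examples that are unlikely to see one another. We first build this set from the optimality conditions of \eqref{eq:psi}. Put
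\[
x_k(i)=\frac1{\Psi^2y_k(i)^2},\qquad \rho_k(j)=\sum_i\kappa_k(i,j)x_k(i)\ \ge\ x_k(j).
\]

\begin{lemma}\label{lem:dual}
Every route satisfies $\sum_k2^k\rho_k(\gamma_k)\le1$. For every integer $l\ge0$,
\begin{equation}\label{eq:value}
\sum_{l\le k\le K}2^k\sum_i\sqrt{x_k(i)}\ \ge\ \Psi-N\sum_{0\le k<l}2^{k/2}.
\end{equation}
\end{lemma}
\begin{proof}
Move $\nu$ toward the point mass at $\gamma$. The derivative of the objective is nonnegative, so $\sum_{k,i}2^k(\kappa_k(i,\gamma_k)-y_k(i))/y_k(i)^2\le0$. Dividing by $\Psi^2$ gives the first claim. For $l=0$ the left side of \eqref{eq:value} equals $\Psi$. A constant route gives $2^kx_k(i)\le1$, so each omitted $k$ contributes at most $N2^{k/2}$.
\end{proof}

Let $C\ge64$ be a power of two. The \emph{level} of an example $a=(i,t)$ is $k=\lfloor\log_2(Ct)\rfloor$. Call $a$ \emph{active} if $k\le K$, and then write $x_a=x_k(i)$ and $\rho_a=\rho_k(i)$. Each agent has $2^k/C$ examples at each level from $\log_2C$ to $K$, and fewer than $2T/C$ active examples in all.

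Define a partial order on the active examples by
\[
(j,s)\prec(i,t)\iff s<t\ \text{ and }\ d(i,j)\le2(t-s).
\]
The examples of one agent form a chain. Distinct incomparable examples satisfy $d(i,j)>2|t-s|$. Let $h_a$ be the largest total $\rho$-weight of a chain ending at $a$, and let $J_a=(h_a-\rho_a,h_a]$.

\begin{lemma}\label{lem:intervals}
Distinct comparable examples have disjoint intervals, and every $J_a$ lies in $(0,1/C]$.
\end{lemma}
\begin{proof}
If $b\prec a$, then $h_a\ge h_b+\rho_a$. This proves disjointness.

Given a chain, choose an element of largest weight at each level that the chain meets. If $(j,s)\prec(i,t)$ and the latter has level $k$, then $d(i,j)<2t<2^{k+2}/C\le2^{k-1}$. So there is a route that is at the chosen agent at each such level and stays in place otherwise. The chain has at most $2^k/C$ elements of level $k$. By Lemma~\ref{lem:dual}, its weight is at most $\sum_k(2^k/C)\rho_k(\gamma_k)\le1/C$.
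\end{proof}

Draw $\xi$ uniformly from $(0,1/C]$. Given $\xi$, include each active $a$ with $\xi\in J_a$ in a set $S$, independently, with probability $\pi_a=x_a/(6\rho_a)$. Then $S$ contains no comparable pair, and
\begin{equation}\label{eq:marginal}
\Pr(a\in S)=Cx_a/6 .
\end{equation}

\begin{lemma}\label{lem:sparse}
Fix $\xi$, an agent $i$ and a level $k$. Then
\[
\sum_b\pi_b\exp\big(-4d(i,j)^2/2^l\big)\le\tfrac12,
\]
where the sum is over active $b=(j,s)$ with $\xi\in J_b$, level $l\in\{k-1,k,k+1\}$ and $d(i,j)<2^{l-1}$.
\end{lemma}
\begin{proof}
Fix $l$. Let $Q=\{j:d(i,j)<2^{l-1}\}$ and $\phi_j=\exp(-2d(i,j)^2/2^l)$. For $j,j'\in Q$, the triangle inequality gives $\kappa_l(j,j')\ge\phi_j\phi_{j'}$. Thus $\rho_l(j)\ge\phi_j\sum_{j'\in Q}\phi_{j'}x_l(j')$, and so
\[
\sum_{j\in Q}\phi_j^2\,x_l(j)/\rho_l(j)\le1.
\]
Each agent has at most one $b$ with $\xi\in J_b$. Hence each of the three levels contributes at most $1/6$.
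\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw the losses at random, independently of the clocks. A lower bound on the average regret then holds for some fixed choice of losses. Losses that are not specified are zero.

First, in both settings,
\begin{equation}\label{eq:N}
R^*\ge N/2 .
\end{equation}
To see this, let every agent's first loss be $\sigma w_1$, for one common random sign $\sigma$. No example has negative regret against the best comparator. An agent with $\tau_i^1<1$ has seen nothing, and has expected regret one. This event has probability $1-1/e>1/2$.

\medskip\noindent\emph{Part (a).}
Take $C=64$. Draw independent copies $S_1,\dots,S_M$ of $S$, and a uniform $\bu\in\{\pm M^{-1/2}\}^M$. An active example $a$ has loss
\[
f_a(\w)=\Big(\sum_{m:\,a\in S_m}(w_m-u_m)^2\Big)^{1/2}.
\]
This is convex and $1$-Lipschitz, and it vanishes at $\bu$.

Call a coordinate $m$ \emph{fresh} for $a$ if $S_m$ contains $a$ but no example visible to $a$. Let $F_a$ be the fraction of fresh coordinates. Fix the sets, the clocks and the agents' coins. Negating $\bu$ on the fresh coordinates preserves its law and does not change the prediction at $a$. By the triangle inequality, the two resulting losses have average at least $\sqrt{F_a}$.

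Given the clocks, $MF_a$ is binomial with some success probability $p_a$. When $p_a>0$ we have $\sqrt{p_a}-\sqrt{F_a}\le|F_a-p_a|/\sqrt{p_a}$, and the right side has conditional mean at most $M^{-1/2}$. Therefore
\begin{equation}\label{eq:fresh}
\E f_a(\w_a)\ge\E\sqrt{p_a}-M^{-1/2}.
\end{equation}

Let $a=(i,t)$ have level $k$. Condition on $\xi$, on $a\in S$, and on $\tau_i^t\le t$. Any other $b=(j,s)$ with $\xi\in J_b$ is incomparable to $a$. So $j\ne i$, and $d:=d(i,j)>2|t-s|$. If $b$ is visible, then
\[
0<\tau_j^s\le t-d\le s-d/2 .
\]
This forces $d<t$ and $t/2<s<3t/2$. Hence the level $l$ of $b$ is within one of $k$. Also $s<2^l/32$, so $d<2s<2^{l-1}$. By \eqref{eq:gamma}, $b$ is visible with probability at most $\exp(-d^2/(8s))\le\exp(-4d^2/2^l)$. By Lemma~\ref{lem:sparse} and a union bound, $S$ contains a visible example with conditional probability at most $1/2$.

Since $\Pr(\tau_i^t\le t)\ge1/2$, we get $\E p_a\ge\Pr(a\in S)/4$. We always have $p_a\le\Pr(a\in S)$. With \eqref{eq:marginal},
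\[
\E\sqrt{p_a}\ge\frac{\E p_a}{\sqrt{\Pr(a\in S)}}\ge\frac14\sqrt{\frac{64x_a}6}\ge\frac45\sqrt{x_a}.
\]
Sum \eqref{eq:fresh} over the at most $NT/32$ active examples, and use \eqref{eq:value} with $l=6$. This gives
\[
R^*\ge\frac{\Psi-17N}{80}-\frac N{32}.
\]
By \eqref{eq:N}, $\Psi\le80R^*+20N\le120R^*$.

\medskip\noindent\emph{Part (b).}
Let $C$ be the least power of two with $C\ge1024\ln(2NT^2)$. We use only active examples with $t\ge C$. Call the clocks \emph{good} if $|\tau_j^s-s|\le\sqrt{Cs}/16$ for all $j$ and all $C\le s\le T$. By \eqref{eq:gamma}, this fails with probability at most $2NTe^{-C/1024}\le1/T$.

Call distinct incomparable examples $a=(i,t)$ and $b=(j,s)$ \emph{close} if $d:=d(i,j)\le\sqrt{C\bar t}/4$, where $\bar t=\max\{s,t\}$. If the clocks are good and $b$ is visible to $a$ and incomparable to it, then
\[
d\le|t-s|+\sqrt{C\bar t}/8\le d/2+\sqrt{C\bar t}/8,
\]
so the two are close.

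For a close pair, $|t-s|<d/2\le\bar t/8$. Hence their levels differ by at most one, and $d^2\le Cs/14<2^l/7$, where $l$ is the level of $b$. By Lemma~\ref{lem:sparse}, given $\xi$ and $a\in S$, the set $S$ contains an example close to $a$ with probability at most $e^{4/7}/2<8/9$. Let $E_a$ be the event that $S$ contains $a$ and no example close to $a$. Then $\Pr(E_a)\ge Cx_a/54$. Moreover $E_a\cap E_b=\emptyset$ if $a\ne b$ are comparable or close.

Let $g_0$ and $(g_a)$ be jointly Gaussian and centered, with covariances equal to the $L^2$ inner products of the unit vectors $1$ and $\mathbf 1_{E_a}/\sqrt{\Pr(E_a)}$. Put $\sigma_a=\operatorname{sign}g_a$ and $f_a(w)=-\sigma_aw$. For good clocks, $g_a$ is uncorrelated with every visible $g_b$, and so is independent of all of them jointly. The agents' expected total loss is therefore at least $-NT\cdot(1/T)=-N$.

The comparator $\operatorname{sign}g_0$ has expected loss $-\frac2\pi\arcsin\sqrt{\Pr(E_a)}\le-\sqrt{Cx_a}/(4\pi)$ on $a$. By \eqref{eq:value} with $l=2\log_2C$,
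\[
R^*\ge\frac{\Psi-3CN}{4\pi\sqrt C}-N .
\]
With \eqref{eq:N} this gives $\Psi=O(C)\,R^*$.
\end{proof}

\section{Case Study}\label{sec:cases}
We now evaluate $\Psi$ on specific networks. Let $v_k(i)=\sum_j\kappa_k(i,j)$. This is a Gaussian-weighted count of the agents within distance about $2^{k/2}$ of $\A_i$.

\begin{corollary}\label{cor:cases}
If $G$ is vertex-transitive, so that $v_k(i)=v_k$, then
\begin{equation}\label{eq:transitive}
\Psi^2=N^2\sum_{k=0}^K\frac{2^k}{v_k}.
\end{equation}
For every connected $G$,
\[
\max\{NT/2,\,N^2\}\le\Psi^2\le6NT+10N^2\min\{\Delta,\sqrt T\}.
\]
\end{corollary}
\begin{proof}
The uniform distribution on constant routes has $y_k(i)=v_k(i)/N$. In the transitive case every $\nu$ has $\sum_iy_k(i)=v_k$, so this choice is optimal by the Cauchy--Schwarz inequality.

In a connected graph, $v_k(i)\ge e^{-1}|\{j:d(i,j)<2^{k/2}\}|$. This set has $N$ elements if $2^k>\Delta^2$, and at least $2^{k/2}$ elements otherwise. Summing the two geometric series gives the upper bound. The lower bound comes from the terms $k=K$ and $k=0$ of \eqref{eq:psi}.
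\end{proof}

So every connected network has minimax regret $\Theta(\sqrt{NT})$ once $T\ge N\Delta$. No spectral gap enters the bound.

On a torus of fixed dimension $p$ with equal sides, $v_k=\Theta(\min\{N,2^{kp/2}\})$. On the complete graph, $v_0=1$ and $v_k=\Theta(N)$ for $k\ge1$. Substituting in \eqref{eq:transitive} gives Table~\ref{tab:rates}.

\begin{table}[ht]
\centering
\caption{Minimax social regret for high-dimensional Lipschitz convex losses, up to constants.}\label{tab:rates}
\medskip
\begin{tabular}{l|l|l}
\hline
Network & Lockstep & Poisson clocks\\
\hline\hline
cycle & $N\sqrt T$ & $\sqrt{NT}+N\min\{T,N^2\}^{1/4}$\\
torus, $p=2$ & $N\sqrt T$ & $\sqrt{NT}+N\sqrt{1+\log\min\{T,N\}}$\\
torus, $p\ge3$ & $N\sqrt T$ & $\sqrt{NT}+N$\\
complete graph & $N\sqrt T$ & $\sqrt{NT}+N$\\
\hline
\end{tabular}
\end{table}

Formula \eqref{eq:transitive} also answers the opening question. A single learner with $n$ examples has regret $1/\sqrt n$ per example, and the network has regret $\Theta(\Psi/(NT))$ per example. On a transitive graph, the average agent therefore performs as if it had read
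\[
\Theta\bigg(T\cdot\frac{T}{\sum_k2^k/v_k}\bigg)
\]
examples. Up to constants, the second factor is the harmonic mean, over $t\le T$, of the Gaussian-weighted number of agents within distance $\sqrt t$.

\section{Conclusions and Future Work}
For data fixed in advance, the obstacle to parallel online learning is the common clock. With independent clocks, any serial learner can be distributed over any connected network, and polynomial regret bounds keep their leading constant. For high-dimensional Lipschitz convex losses and Poisson clocks, $\Psi(G,T)$ gives the minimax regret at every horizon up to universal constants.

The independence of data and clocks is necessary. An adversary that knows the clocks can give one fresh random sign to the first tick of every agent in each unit of time, which restores regret of order $N\sqrt T$.

Three questions remain open. For linear losses our upper and lower bounds differ by a logarithmic factor. The tight bounds hold in expectation, and Proposition~\ref{prop:typical} loses a factor $\Delta$ in its leading term, so a tight high-probability bound is still missing. Finally, our agents know the law of the clocks and exchange full loss functions. It would be useful to learn the law online and to handle bandit feedback.

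\begin{thebibliography}{99}
\small
\bibitem{ad11} A. Agarwal and J. Duchi. Distributed delayed stochastic optimization. \emph{NIPS}, 2011.
\bibitem{bernasconi25} M. Bernasconi, A. Celli, R. Colini-Baldeschi, F. Fusco, S. Leonardi, and M. Russo. Online learning in the random order model. arXiv:2510.02820, 2025.
\bibitem{ccm20} N. Cesa-Bianchi, T. Cesari, and C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. \emph{ALT}, 2020.
\bibitem{cr86} J. Chen and H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. \emph{Statistics \& Probability Letters}, 4, 1986.
\bibitem{dekel12} O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 13, 2012.
\bibitem{gw95} M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42, 1995.
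\bibitem{hsieh22} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. \emph{JMLR}, 23, 2022.
\bibitem{hsu11} D. Hsu, N. Karampatziakis, J. Langford, and A. Smola. Parallel online learning. arXiv:1103.4204, 2011.
\bibitem{jgs13} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\bibitem{kv05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.
\bibitem{lsz09} J. Langford, A. Smola, and M. Zinkevich. Slow learners are fast. \emph{NIPS}, 2009.
\bibitem{lw94} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.
\bibitem{mineka73} J. Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 25, 1973.
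\bibitem{mirsky71} L. Mirsky. A dual of Dilworth's decomposition theorem. \emph{American Mathematical Monthly}, 78, 1971.
\bibitem{nesterov09} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120, 2009.
\bibitem{og11} H. Ouyang and A. Gray. Data-distributed weighted majority and online mirror descent. arXiv:1105.2274, 2011.
\bibitem{qk15} K. Quanrud and D. Khashabi. Online learning with adversarial delays. \emph{NIPS}, 2015.
\bibitem{ss12} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4, 2012.
\bibitem{ss17} O. Shamir and L. Szlak. Online learning with local permutations and delayed feedback. \emph{ICML}, 2017.
\bibitem{wo02} M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48, 2002.
\bibitem{zinkevich03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
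\end{thebibliography}

\end{document}
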